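# QUADRATIC CONVERGENCE OF THE EXTERIOR POINT METHOD OF CENTRES FOR SMOOTH CONVEX PROGRAMS WITH A LAGRANGE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

## SUMMARY

*The exterior point method of centres, with exact inner minimization, is studied for convex programs having locally Lipschitz gradients and a non-empty compact solution set. It is shown that the minimized augmented cost function has a second order zero, and that the tangent iteration has order at least two, if and only if a Lagrange multiplier exists. No constraint qualification, strict complementarity, second order condition or uniqueness is needed. When the Hessians are locally Lipschitz, the asymptotic error constant is found. Order two is shown to be the best possible for infinitely differentiable problems, among deterministic procedures which use derivatives of any order at the previous minimizers. For real analytic problems with a multiplier, an interpolation procedure attains a problem-dependent order greater than two.*

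## 1. INTRODUCTION

When a constrained problem must be solved repeatedly and quickly, it is rarely possible to check beforehand that its constraints are independent or that its solution is isolated. It is therefore useful to know which convergence rates survive without such properties. We consider this question for the exterior point method of centres, which replaces a constrained problem by a sequence of unconstrained ones depending on an estimate $t$ of the optimal value.

Rules for adjusting $t$ were given by Morrison [1] and by Kowalik, Osborne and Ryan [2]. Lootsma [3] showed that the rule of [2], the tangent method, is super-linearly convergent. Zmood [4, Theorem 3.3] proved that the minimized augmented cost function has a second order zero at the optimal value. He deduced that the tangent method is quadratically convergent, and obtained interpolation methods of orders about 1.84 and 1.26. His analysis rests on the implicit function theorem and requires the Jacobian uniqueness conditions: strict complementarity, linear independence of the active gradients, and second order sufficiency.

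Later work treats such procedures as level-set methods [5]. Aravkin *et al.* [6] showed that Newton's method on a convex value function converges globally. The rate is super-linear if the slope at the root is non-zero, and quadratic if the value function is also smooth. For least-squares constrained problems, Li, Sun and Yuan [7] and Ma, Ma and Sun [8] verified strong semismoothness of a related value function under polyhedrality or nondegeneracy hypotheses. Wang, Chen and Xia [9], following [10], determined minimax rates for scalar concave equations in prescribed Hölder classes. In these results a quadratic or higher rate depends on regularity of the value function, which is either assumed or derived from additional structure.

Here we show that, for smooth convex programs, the regularity needed for quadratic convergence follows from the existence of a multiplier. Under the standing assumptions of Section 2 the results are as follows.

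1. The zero of the minimized augmented cost function has order two if a multiplier exists, and order at least four otherwise (Theorem 3.1). The tangent iteration has order at least two in the first case and is at best linear in the second (Theorem 4.2). All three Jacobian uniqueness conditions are thus removed, and the remaining condition is necessary.
2. With a multiplier and locally Lipschitz Hessians, the asymptotic error constant is given by a quadratic program minimized over the solution set (Theorems 3.2 and 4.2).
3. No deterministic procedure using only derivatives at the previous minimizers has order greater than two on all $C^\infty$ problems with a multiplier (Theorem 4.3).
4. For real analytic problems with a multiplier, an order greater than two can be attained (Theorem 4.4).

Bounding an optimal value along a direction supplied by a linearized problem is a standard device [11]. We have also drawn on Kiselman's study [12] of the marginal functions of smooth convex functions. He showed that these are twice differentiable for $C^{2,1}$ data, need not be $C^2$ for $C^\infty$ data, and are of class $C^{2+\epsilon}$ for analytic data in two variables. Those results do not apply directly, since the function of interest here is the marginal of a norm at a point where that norm vanishes. They do, however, underlie Lemma 3.2 and the example of Section 4.3.

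## 2. PROBLEM DEFINITION AND PRELIMINARY RESULTS

**PROBLEM MP.** Minimize $f_0(x)$ over $x\in\mathbb R^n$ subject to $f_i(x)\le 0$, $i=1,\dots,m$.

The following *standing assumptions* apply throughout.

- Each $f_i:\mathbb R^n\to\mathbb R$ is convex and has a locally Lipschitz gradient.
- The solution set $X$ is non-empty and compact.

The optimal value is $\bar v$. Gradients are row vectors $f_{ix}$, and $\|\cdot\|$ is the Euclidean norm. For $z\in X$ let $I(z)=\{i\ge1: f_i(z)=0\}$, and put $L(x,u)=f_0(x)+\sum_{i\ge1}u_if_i(x)$.

**DEFINITION 2.1.** The *multiplier set* $M$ consists of the vectors $u\ge0$ such that, at a point $z\in X$,

$$u_i=0\quad (i\notin I(z)),\qquad f_{0x}(z)+\sum_{i\in I(z)}u_if_{ix}(z)=0. \tag{2.1}$$

By convexity, for $u\geq 0$ condition (2.1) is equivalent to $L(x,u)\ge\bar v$ for all $x$. Hence $M$ does not depend on $z$. It is a polyhedron, possibly empty or unbounded, and it is non-empty under Slater's condition.

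When $M\neq\emptyset$, let $\bar u$ be its element of least norm, and put

$$P=\{i:\bar u_i>0\},\qquad \bar\beta=\|\bar u\|^2,\qquad \sigma=(1+\bar\beta)^{-1/2},\qquad \lambda=\sigma(1,\bar u).$$

Thus $\lambda$ is a non-negative unit vector in $\mathbb R^{m+1}$.

The augmented cost function is

$$Q_t(x)=[\max(0,f_0(x)-t)]^2+\sum_{i=1}^m[\max(0,f_i(x))]^2,$$

and $x(t)$ denotes any minimizer of it. It is convenient to work with the error $e=\bar v-t$. We write

$$F_e(x)=(f_0(x)-\bar v+e,\ f_1(x),\dots,f_m(x)),\qquad s(e)=\min_x\|F_e(x)^+\|=\sqrt{Q_t(x(t))},$$

where $y^+$ is the componentwise positive part of $y$.

Two published results will be needed besides Farkas' lemma.

**THEOREM 2.1** (Hoffman [13]). If a finite system of linear equations and inequalities is consistent, then the distance from any point to its solution set is at most a fixed multiple of the largest violation at that point.

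**THEOREM 2.2** (Puiseux expansion; see [14, 15]). A continuous function on $[0,1]$ with subanalytic graph is, for small $e\ge0$, the sum of a convergent power series in $e^{1/q}$, for some positive integer $q$.

The next lemma collects elementary facts, which are essentially known [3, 6].

**LEMMA 2.1.** The minimizer $x(t)$ exists for every $t$. The function $s$ is convex, vanishes for $e\le0$, and satisfies $0<s(e)\le e$ for $e>0$. For $e>0$ it is differentiable, with

$$s'(e)=\frac{f_0(x(t))-t}{s(e)},\qquad 0<\frac{s(e)}{e}\le s'(e)\le1. \tag{2.2}$$

As $t\uparrow\bar v$, the points $x(t)$ remain bounded and their cluster points lie in $X$.

*Proof.* The convex function $\phi=\max(f_0-\bar v,f_1,\dots,f_m)$ has the non-empty bounded level set $\{\phi\le0\}=X$, so all its level sets are bounded. Since $\|F_e(x)^+\|\ge\phi(x)-|e|$, minimizers exist.

Evaluation at a point of $X$ gives $s(e)\le\max(0,e)$. For $e>0$ no admissible point has $f_0\le t$, so $s(e)>0$. The inequality $\phi(x(t))\le s(e)\le e$, valid for $e\geq0$, gives the assertion about cluster points.

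The function $\|F_e(x)^+\|$ is jointly convex in $(e,x)$, so $s$ is convex. Fix $e>0$. The function $\tilde e\mapsto\|F_{\tilde e}(x(t))^+\|$ majorizes $s$, agrees with it at $e$, and is differentiable there. Every subgradient of $s$ at $e$ therefore equals its derivative, which is $\max(0,f_0(x(t))-t)/s(e)\le1$. Finally, convexity and $s(0)=0$ give $s'(e)\ge s(e)/e>0$. ∎

## 3. PROPERTIES OF THE AUGMENTED COST FUNCTION

Without the Jacobian uniqueness conditions, $x(t)$ need be neither unique nor differentiable. We therefore estimate $s$ directly. The optimality conditions for the least norm multiplier provide the direction which replaces the derivative of $x(t)$.

**LEMMA 3.1.** Let $z\in X$.

(a) If $M\ne\emptyset$, then the polyhedron

$$W(z)=\{h:\ f_{ix}(z)h=\bar u_i\ (i\in P),\quad f_{ix}(z)h\le0\ (i\in I(z)\setminus P)\}$$

is non-empty, and $f_{0x}(z)h=-\bar\beta$ for every $h\in W(z)$.

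(b) If $M=\emptyset$, there is an $h$ with $f_{0x}(z)h=-1$ and $f_{ix}(z)h\le0$ for $i\in I(z)$.

*Proof.* The vector $\bar u$ minimizes $\frac12\|u\|^2$ subject to $u\ge0$ and (2.1). These constraints are linear, so the vector equation in (2.1) has a multiplier $h\in\mathbb R^n$. It satisfies $\bar u_i-f_{ix}(z)h\ge0$ for $i\in I(z)$, with equality when $\bar u_i>0$. Thus $h\in W(z)$. Multiplying (2.1) by any element of $W(z)$ completes (a). Part (b) is Farkas' lemma. ∎

**THEOREM 3.1.**

(a) Suppose $M\ne\emptyset$. There are constants $K\ge0$ and $e_*>0$ such that, for $0<e\le e_*$,

$$\sigma e\le s(e)\le\sigma e+Ke^2,\qquad \sigma\le s'(e)\le\sigma+4Ke. \tag{3.1}$$

The two lower bounds hold for all $e>0$. In particular $Q_t(x(t))$ has a second order zero at $\bar v$, with left second derivative $2/(1+\bar\beta)$.

(b) Suppose $M=\emptyset$. Then $Q_t(x(t))=O((\bar v-t)^4)$ as $t\uparrow\bar v$.

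*Proof.* Fix $z\in X$. Let $\Lambda_i$ be a Lipschitz constant of $f_{ix}$ on the unit ball about $z$, and put $\Lambda=(\Lambda_0,\dots,\Lambda_m)$.

(a) Put $g(x)=L(x,\bar u)-\bar v\ge0$. For every $x$,

$$\|F_e(x)^+\|\ \ge\ \lambda^TF_e(x)^+\ \ge\ \lambda^TF_e(x)\ =\ \sigma\,(e+g(x)). \tag{3.2}$$

Hence $s(e)\ge\sigma e$, and (2.2) gives $s'(e)\ge\sigma$.

Choose $h\in W(z)$ and let $x_e=z+\sigma^2eh$. Take $e_*$ so small that, for $0\le e\le2e_*$, the point $x_e$ lies in the unit ball about $z$ and satisfies the constraints that are inactive at $z$.

By Lemma 3.1, the linearization at $z$ of the first component of $F_e(x_e)$ is $e-\sigma^2\bar\beta e=\sigma^2e$. For $i\in I(z)$, the linearization of $f_i(x_e)$ is at most $\sigma^2e\bar u_i$. Therefore, componentwise,

$$0\le F_e(x_e)^+\le\sigma e\lambda+\tfrac12\sigma^4e^2\|h\|^2\Lambda .$$

It follows that $s(e)\le\sigma e+Ke^2$ on $[0,2e_*]$, with $K=\frac12\sigma^4\|h\|^2\|\Lambda\|$. For $e\le e_*$, convexity now gives

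$$s'(e)\le\frac{s(2e)-s(e)}{e}\le\sigma+4Ke .$$

Finally, $\frac{d}{dt}Q_t(x(t))=-2s(e)s'(e)=-2\sigma^2e+O(e^2)$, which yields the second derivative.

(b) Take $h$ from Lemma 3.1(b). For small $e$ we have $F_e(z+eh)^+\le\frac12e^2\|h\|^2\Lambda$, so $s(e)=O(e^2)$. ∎

We next find the second coefficient of $s$. The difficulty is that the distance from $x(t)$ to $X$ is not known to be $O(e)$, so an ordinary Taylor remainder may exceed the term sought. Convexity supplies a one-sided estimate with a relative remainder.

**LEMMA 3.2.** Let $g$ be convex, with a Lipschitz Hessian near $z$. Suppose $g(z)=0$ and $g_x(z)=0$, and put $H=g_{xx}(z)$. Then there is a constant $C$ such that, for small $d$,

$$g(z+d)\ge\tfrac12(1-C\|d\|)\,d^THd .$$

*Proof.* Write $d=d_1+d_2$, with $d_1$ in the range of $H$ and $d_2$ in its kernel. Taylor's theorem gives

$$g(z+d_1)=\tfrac12d_1^THd_1+O(\|d_1\|^3),\qquad g_x(z+d_1)d_2=O(\|d_1\|^2\|d_2\|).$$

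By convexity, $g(z+d)$ is at least the sum of these two quantities. The result follows because $d_1^THd_1=d^THd$ and $\|d_1\|^2=O(d^THd)$. ∎

When $M\neq\emptyset$ and the $f_i$ are twice differentiable, define

$$H(z)=L_{xx}(z,\bar u),\qquad \kappa(z)=\inf_{h\in W(z)}h^TH(z)h,\qquad \bar\kappa=\inf_{z\in X}\kappa(z).$$

These infima are finite and non-negative, by Lemma 3.1 and convexity.

**THEOREM 3.2.** Suppose $M\ne\emptyset$ and the $f_i$ have locally Lipschitz Hessians. Then, as $e\downarrow0$,

$$s(e)=\sigma e+\tfrac12\sigma^5\bar\kappa e^2+o(e^2),\qquad s'(e)=\sigma+\sigma^5\bar\kappa e+o(e). \tag{3.3}$$

Moreover, every cluster point of $x(t)$ as $t\uparrow\bar v$ minimizes $\kappa$ over $X$.

*Proof.* For the upper bound, take any $z\in X$ and $h\in W(z)$. Put $x_e=z+\sigma^2eh$ and $y=F_e(x_e)^+$. By Lemma 3.1, $y=\sigma e\lambda+O(e^2)$. For small $e$, the components of $F_e(x_e)$ on the support of $\lambda$ are positive, so $\lambda^Ty=\lambda^TF_e(x_e)$. The part of $y$ orthogonal to $\lambda$ is $O(e^2)$. Hence

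$$s(e)\le\|y\|=\lambda^Ty+O(e^3)=\sigma e+\sigma g(x_e)+O(e^3).$$

Since $g(x_e)=\frac12\sigma^4e^2h^TH(z)h+O(e^3)$, and $z$ and $h$ are arbitrary,

$$\limsup_{e\downarrow0}\frac{s(e)-\sigma e}{e^2}\le\tfrac12\sigma^5\bar\kappa. \tag{3.4}$$

For the lower bound, let $e_j\downarrow0$, and suppose that the minimizers $x_j=x(\bar v-e_j)$ converge to $z\in X$. Put $y_j=F_{e_j}(x_j)^+$. From (3.1) and (3.2),

$$g(x_j)=O(e_j^2),\qquad \|y_j-\sigma e_j\lambda\|^2\le s(e_j)^2-\sigma^2e_j^2=O(e_j^3).$$

Consequently

$$f_i(x_j)=\sigma^2\bar u_ie_j+o(e_j)\quad(i\in P),\qquad f_i(x_j)\le o(e_j)\quad(i\in I(z)\setminus P). \tag{3.5}$$

The remainders $r_i=f_i(x_j)-f_i(z)-f_{ix}(z)(x_j-z)$ are non-negative. By (2.1),

$$r_0+\sum_{i\in P}\bar u_ir_i=g(x_j)=O(e_j^2),$$

so $r_i=O(e_j^2)$ for $i\in P$. Put $h_j=(x_j-z)/(\sigma^2e_j)$. Then (3.5) gives

$$f_{ix}(z)h_j\to\bar u_i\quad(i\in P),\qquad \limsup_j f_{ix}(z)h_j\le0\quad(i\in I(z)\setminus P).$$

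By Theorem 2.1, the distance from $h_j$ to $W(z)$ tends to zero. Hence, whether or not $h_j$ is bounded,

$$\|H(z)^{1/2}h_j\|\ge\kappa(z)^{1/2}-o(1).$$

Lemma 3.2, applied with $d=x_j-z\to0$, and (3.2) now give

$$\liminf_j\frac{s(e_j)-\sigma e_j}{e_j^2}\ \ge\ \sigma\liminf_j\frac{g(x_j)}{e_j^2}\ \ge\ \tfrac12\sigma^5\kappa(z). \tag{3.6}$$

By Lemma 2.1, every sequence $e_j\downarrow0$ has a subsequence of the kind considered. Comparing (3.4) and (3.6) proves the expansion of $s$, and also that $\kappa(z)=\bar\kappa$.

Finally, put $B=\frac12\sigma^5\bar\kappa$ and fix $0<\tau<1$. The derivative $s'(e)$ lies between the difference quotients of $s$ over $[(1-\tau)e,e]$ and $[e,(1+\tau)e]$. These equal $\sigma+(2\mp\tau)Be+o(e)$. Letting $\tau\downarrow0$ gives the expansion of $s'$. ∎

## 4. CONVERGENCE BEHAVIOUR OF ITERATION ALGORITHMS

We now consider rules $t_{k+1}=\psi(t_k)$, started from any $t_0<\bar v$. We write $e_k=\bar v-t_k$, $s_k=s(e_k)$ and $s_k'=s'(e_k)$. By (2.2), both $s_k$ and $s_k'$ are available once $x(t_k)$ has been found. If $e_k=0$, then $x(t_k)\in X$ and the iteration stops; later errors are taken to be zero.

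The Morrison, Staha and tangent iteration functions, as considered in [4], are

$$\psi_M(t)=t+s(e),\qquad \psi_S(t)=t+\frac{s(e)}{2s'(e)},\qquad \psi_T(t)=t+\frac{s(e)}{s'(e)}=t+\frac{Q_t(x(t))}{f_0(x(t))-t}.$$

By (2.2), each step has length between $s(e)/2$ and $e$. The iterates therefore increase and never pass $\bar v$. Their steps tend to zero, so $s_k\to0$ and $t_k\to\bar v$.

Also by (2.2), $x(t_k)$ violates each constraint by at most $e_k$, and $0\le\bar v-f_0(x(t_k))\le e_k$. Upper bounds for $e_k$ thus apply to these residuals as well.

### 4.1 The Morrison and Staha Algorithms

**THEOREM 4.1.** If $M\ne\emptyset$, then

$$\bar v-\psi_M(t)=(1-\sigma)e+O(e^2),\qquad \bar v-\psi_S(t)=\tfrac12e+O(e^2).$$

*Proof.* Substitute (3.1) in the definitions. ∎

The linear rates found in [3, 4] therefore persist, with the unique multiplier replaced by the multiplier of least norm.

### 4.2 The Tangent Method

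**THEOREM 4.2.** Let $t_{k+1}=\psi_T(t_k)$.

(a) If $M\neq\emptyset$, then $e_k\le(1+\bar\beta)4^{-k}e_0$ for all $k$, and

$$0\le\bar v-\psi_T(t)\le\frac{4K}{\sigma}e^2\qquad(0<e\le e_*). \tag{4.1}$$

In particular, an error $\epsilon$ is reached in at most $\log_2\ln(1/\epsilon)+O(1)$ minimizations as $\epsilon\downarrow0$.

(b) If in addition the Hessians are locally Lipschitz, then

$$\lim_{t\uparrow\bar v}\frac{\bar v-\psi_T(t)}{(\bar v-t)^2}=\frac{\bar\kappa}{2(1+\bar\beta)^2}.$$

(c) If $M=\emptyset$, then

$$\limsup_{t\uparrow\bar v}\frac{\bar v-\psi_T(t)}{\bar v-t}\ge\frac12 .$$

*Proof.* We have

$$\bar v-\psi_T(t)=\frac{es'(e)-s(e)}{s'(e)}. \tag{4.2}$$

(a) By (3.1), the numerator is at most $4Ke^2$ and the denominator is at least $\sigma$. This proves (4.1).

For the global bound we use the familiar product argument for Newton's method on a convex function (cf. [6]). If $e_{k+1}>0$, convexity gives $s_k\ge s_{k+1}+s'_{k+1}s_k/s_k'$, that is,

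$$\frac{s_{k+1}}{s_k}+\frac{s'_{k+1}}{s'_k}\le1 .$$

Hence $s_{k+1}s'_{k+1}\le\frac14s_ks'_k$, and so

$$\sigma^2e_k\le s_ks_k'\le4^{-k}s_0s_0'\le4^{-k}e_0.$$

After a number of steps independent of $\epsilon$, we have $e_k\le e_*$ and $4Ke_k/\sigma\le\frac12$. The count then follows from (4.1).

(b) Substitution of (3.3) in (4.2) gives the limit $\frac12\sigma^4\bar\kappa$.

(c) Otherwise there are $\theta<\frac12$ and $\hat e>0$ such that

$$\frac{s'(e)}{s(e)}\le\frac1{(1-\theta)e}\qquad(0<e\le\hat e).$$

Integration from $e$ to $\hat e$ gives $s(e)\ge s(\hat e)(e/\hat e)^{1/(1-\theta)}$. The exponent is less than two, which contradicts Theorem 3.1(b). ∎

*Remark.* The quadratic rate does not depend on the Euclidean form of $Q_t$. Define $s$ using any norm which is non-decreasing in each coordinate on the non-negative orthant, such as the maximum norm of [5]. Fix $z\in X$, and let $\sigma$ now be the least norm of a vector in the polyhedron

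$$\{y\ge0:\ \text{for some }h,\ \ y_0\ge1+f_{0x}(z)h\ \text{ and }\ y_i\ge f_{ix}(z)h\ \ (i\in I(z))\}.$$

By Farkas' lemma, $\sigma>0$ exactly when $M\ne\emptyset$. For any $x$, the vector $F_e(x)^+/e$ belongs to this polyhedron, with $h=(x-z)/e$; hence $s(e)\ge\sigma e$. Evaluation at $z+eh$, for an $h$ attaining $\sigma$, gives $s(e)\le\sigma e+O(e^2)$. Thus, when $M\neq\emptyset$, (3.1) and (4.1) hold with new constants and with $s'(e)$ any subgradient.

### 4.3 A Lower Bound for General Procedures

For sufficiently smooth scalar equations, the use of earlier iterates raises the order towards three [9, 16]. We show that no such gain can be guaranteed for degenerate programs, even when the data are infinitely differentiable.

**DEFINITION 4.1.** A *procedure* is a deterministic rule which chooses $t_0$, and then chooses each $t_k$ as a function of the following information:

- the earlier parameters $t_j$ and minimizers $x(t_j)$, $j<k$;
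- the values and the derivatives of all orders of every $f_i$ at those minimizers.

The parameters may lie on either side of $\bar v$. The procedure has no other access to the $f_i$.

We construct a family of problems indexed by sequences $\omega=(\omega_1,\omega_2,\dots)$ of zeros and ones. Fix a non-zero $C^\infty$ function $\chi\ge0$ supported in $(0,1)$, with $|\chi'|\le1$. For $y>0$ put

$$\nu(y)=\exp(-y)\Big(1+\sum_{j\ge1}\omega_j\chi(y-j)\Big).$$

The terms of the sum have disjoint supports. Hence $\nu$ is positive and non-increasing, $\nu(y)\le2\exp(-y)$, and each derivative of $\nu$ is $O(\exp(-y))$.

Define $\mu$ by $\mu(1)=0$ and

$$\mu'(b)=\nu(1/b)\quad(b>0),\qquad \mu'(0)=0,\qquad \mu'(b)=-\exp(1/b)\quad(b<0).$$

Then $\mu$ is convex and $C^\infty$, and its only minimizer is $0$. Fix also a convex $C^\infty$ function $\rho\ge\frac12$ with $\rho(b)=1+b$ for $b\ge0$. Note that $\rho'\le1$ and $\rho(b)\ge1+b$ everywhere.

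With $x=(a,b)\in\mathbb R^2$, consider

$$f_0(a,b)=-a+\sqrt{a^2+\rho(b)^2}-(1+b)+\mu(b),\qquad f_1(a,b)=a. \tag{4.3}$$

Both functions are convex and $C^\infty$, and

$$f_0(a,b)\ge-a+\mu(b). \tag{4.4}$$

The origin is therefore the unique solution, and $\bar v=\mu(0)$. The multiplier is $\bar u=1$. Slater's condition, linear independence and strict complementarity all hold; of the Jacobian uniqueness conditions, only second order sufficiency fails.

Two properties of this family will be used. First, on the half-plane $b>1/(N+1)$, the function $f_0$ depends only on $\omega_1,\dots,\omega_N$. Secondly,

$$\bar v=-\int_1^\infty\frac{\nu(y)}{y^2}\,dy=v^*-\sum_{j\ge1}\omega_jc_j,\qquad c_j=\int_0^1\frac{\exp(-j-y)\,\chi(y)}{(j+y)^2}\,dy, \tag{4.5}$$

where $v^*$ is independent of $\omega$. For a fixed $c>0$,

$$c_{j+1}\le0.4\,c_j,\qquad c\,(j+1)^{-2}\exp(-j)\le c_j\le\exp(-j). \tag{4.6}$$

**LEMMA 4.1.** For problem (4.3), suppose $|t-\bar v|\ge\epsilon$, where $0<\epsilon\le1$. Then $Q_t$ has a minimizer $(a,b)$ with

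$$b>0,\qquad 1/b\le2\ln(1/\epsilon)+6 .$$

*Proof.* Suppose first that $t\ge\bar v+\epsilon$. Take $a=0$ and $1/b=2\ln(1/\epsilon)+6$. Then

$$f_0(0,b)=\mu(b)\le\bar v+b\mu'(b)\le\bar v+2\exp(-1/b)\le t,$$

so $Q_t(0,b)=0$.

Suppose next that $t\le\bar v-\epsilon$, and let $(a,b)$ be any minimizer. Put $r=f_0(a,b)-t$ and $w=\sqrt{a^2+\rho(b)^2}$. By Lemma 2.1, $r>0$. Stationarity gives

$$\max(0,a)=r\,(1-a/w),\qquad \mu'(b)=1-\rho(b)\rho'(b)/w .$$

The first equation shows that $a>0$. The second then shows that $\mu'(b)>0$, so $b>0$. If $b\ge1$ the conclusion holds, so assume $b<1$. Then $1\le\rho(b)\le2$ and $\rho'(b)=1$.

If $a\le\frac12$, then $a/w\le\frac12$, and (4.4) gives $a\ge r/2\ge(\epsilon-a)/2$. Thus $a\ge\epsilon/3$, and this also holds if $a>\frac12$. Consequently

$$2\exp(-1/b)\ \ge\ \mu'(b)\ \ge\ 1-\frac{2}{\sqrt{4+\epsilon^2/9}}\ \ge\ \frac{\epsilon^2}{81}.$$

The result follows since $\ln162<6$. ∎

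**THEOREM 4.3.** There is an absolute constant $C$ with the following property. For every procedure, there are a problem (4.3) and a choice of the minimizers $x(t_k)$ such that

$$|t_k-\bar v|\ge\exp(-C\,2^k)\qquad\text{for all }k\ge0 .$$

*Proof.* We choose the digits of $\omega$ as the procedure runs. This is the usual adversary scheme, used for scalar equations of finite smoothness in [9].

Put $N_0=0$. At stage $k$, suppose that $\omega_1,\dots,\omega_{N_k}$ are fixed. Suppose also that the information supplied for $t_0,\dots,t_{k-1}$ is correct for every completion of these digits. This information determines $t_k$.

Write $N=N_k$ and $A=v^*-\sum_{j\le N}\omega_jc_j$. By (4.6), $\sum_{j>N+1}c_j\le\frac23c_{N+1}$. Hence, by (4.5),

$$\bar v\ge A-\tfrac23c_{N+1}\quad\text{if }\omega_{N+1}=0,\qquad \bar v\le A-c_{N+1}\quad\text{if }\omega_{N+1}=1.$$

Set $\omega_{N+1}=0$ if $t_k\le A-\frac56c_{N+1}$, and $\omega_{N+1}=1$ otherwise. For every completion we then have

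$$|t_k-\bar v|\ge\epsilon_k:=\tfrac16c_{N_k+1}. \tag{4.7}$$

Put $N_{k+1}=\lceil2\ln(1/\epsilon_k)+6\rceil$, which exceeds $N_k+1$ by (4.6). Set $\omega_j=0$ for $N_k+1<j\le N_{k+1}$.

Apply Lemma 4.1 to any one completion. It gives a minimizer of $Q_{t_k}$ in the open half-plane $b>1/(N_{k+1}+1)$, on which all completions have the same data. This point is a local minimizer for every completion, and hence a global one by convexity. All derivatives there also agree. We supply this point as $x(t_k)$, which completes the induction and defines $\omega$.

It remains to estimate $\epsilon_k$. By (4.6),

$$N_{k+1}\le2N_k+4\ln(N_k+2)+C_1$$

for an absolute constant $C_1$. This first gives $N_k=O(3^k)$, so that $\ln(N_k+2)=O(k+1)$. It then gives

$$2^{-k-1}N_{k+1}\le2^{-k}N_k+O\big((k+1)2^{-k}\big).$$

The last terms are summable, so $N_k=O(2^k)$. Since $\ln(1/\epsilon_k)\le N_{k+1}/2$, the theorem follows from (4.7). ∎

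Every procedure therefore needs at least $\log_2\ln(1/\epsilon)-O(1)$ minimizations to locate $\bar v$ within $\epsilon$ on some problem (4.3). By Theorem 4.2(a), the tangent method matches this up to an additive constant.

### 4.4 An Interpolation Method for Analytic Problems

The function $\mu$ above is not analytic, and we now show that some such feature is essential. We correct the tangent step by an estimate of curvature, as is done for two-sided equations in [9, 10]. Here $s$ vanishes identically beyond the root, so the correction is reduced by an adaptive margin.

**Algorithm C**

*Step 0.* Choose $t_0<\bar v$, and set $t_1=\psi_T(t_0)$, $\gamma=1$ and $k=1$.

*Step 1.* If $s_k=0$, stop. Otherwise compute

$$\delta_k=\frac{s_k}{s_k'},\qquad \Delta_k=t_k-t_{k-1},\qquad \theta_k=\frac{s'_{k-1}-s'_k}{2s_k'\Delta_k},$$

$$\tau=t_k+\delta_k+\delta_k^2\max(0,\theta_k-\Delta_k^\gamma).$$

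*Step 2.* Minimize $Q_\tau$. If the minimum is zero and $\tau>t_k+\delta_k$, *reject* the trial: halve $\gamma$, set $t_{k+1}=t_k+\delta_k$, and minimize $Q_{t_{k+1}}$. Otherwise set $t_{k+1}=\tau$.

*Step 3.* Increase $k$ by one and return to Step 1.

**THEOREM 4.4.** Suppose the $f_i$ are real analytic and $M\ne\emptyset$. Then either Algorithm C stops at a solution, or it rejects only finitely many trials and

$$e_k\le\exp(-c\,p^k)\qquad\text{for all large }k.$$

The constants $c>0$ and $p>2$ depend on the problem and on $t_0$.

*Proof.* The iterates never exceed $\bar v$, so stopping occurs only at a solution. Suppose the algorithm does not stop. Each step is at least as long as the tangent step. Hence $e_k\to0$ and, by (4.1), $e_k=O(e_{k-1}^2)$. In particular $\Delta_k/e_{k-1}\to1$.

For $0\le e\le1$, the minimization defining $s$ can be restricted to a fixed compact box. The graph of $s$ on $[0,1]$ is therefore subanalytic [15], and Theorem 2.2 applies. By (3.1), the only term of exponent less than two in the resulting series is $\sigma e$. Termwise differentiation gives, with $\alpha=1/q$ and some constant $B$,

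$$s''(e)=2B+O(e^\alpha),\qquad es'(e)-s(e)=Be^2+O(e^{2+\alpha}).$$

Let $T_k=e_k-\delta_k$ be the error of the tangent step. By (4.2) and the mean value theorem,

$$T_k/\delta_k^2=B/\sigma+O(e_k^\alpha),\qquad \theta_k=B/\sigma+O(e_{k-1}^\alpha).$$

Thus, for some constant $C$ and all large $k$,

$$|T_k/\delta_k^2-\theta_k|\le C\Delta_k^\alpha. \tag{4.8}$$

A rejection requires $\theta_k-\Delta_k^\gamma\ge T_k/\delta_k^2$, and so $\Delta_k^\gamma\le C\Delta_k^\alpha$. This is impossible once $\gamma\le\alpha/2$ and $\Delta_k^{\alpha/2}<\min(1,1/C)$. There are consequently only finitely many rejections, and $\gamma$ is eventually constant.

Let $\eta$ be the smaller of $\alpha$ and the final value of $\gamma$. For large $k$, (4.8) gives

$$e_{k+1}\le T_k-\delta_k^2(\theta_k-\Delta_k^\gamma)\le C'e_k^2e_{k-1}^{\eta}.$$

Put $\ell_k=-\ln\big(C'^{1/(1+\eta)}e_k\big)$. Then $\ell_k\to\infty$, and $\ell_{k+1}\ge2\ell_k+\eta\ell_{k-1}$ for large $k$. The assertion follows by induction, with $p=1+\sqrt{1+\eta}>2$. ∎

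## 5. CONCLUDING REMARKS

For convex programs with locally Lipschitz gradients and a non-empty compact solution set, both the second order zero and the quadratic order of the tangent iteration have been shown to be equivalent to the existence of a multiplier. They hold in particular under Slater's condition, however degenerate the solution may be.

The argument rests on one observation. The least norm multiplier gives a lower bound for the augmented cost, while its own optimality conditions give a direction along which this bound is attained to first order. Convexity then converts the estimate for $s$ into an estimate for $s'$.

The lower bound shows that the tangent method is optimal on $C^\infty$ problems with a multiplier, within the class of Definition 4.1. It does not cover methods which evaluate the data at other points or alter the unconstrained subproblem. For analytic problems we have obtained an order greater than two, but have not determined the best order. The effect of inexact inner minimization has not been examined.
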